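# Correcting Until Trustworthy. Repeated kernel bias correction converges to isotonic regression for the Laplace kernel, but not for the Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal I$-trustworthy framework of Vashistha and Farahi tests a classifier for local calibration and suggests repairing it by adding a kernel estimate of its local bias. One correction rarely suffices, and the kernel weights move when the scores do. This work asks which model results if the correction is repeated. For the Laplace kernel and at most two groups, the iterates converge to group-wise isotonic regression, on every sample and at every bandwidth. With more groups, the limit can differ only if three groups pool scores at the same value, and this can happen. For the unnormalized correction on uncoupled groups, we prove convergence under every distribution, with excess Brier score $O(\log T/T)$ after $T$ rounds on finite samples and for bounded densities. No other kernel $\exp(-|u/h|^\alpha)$ has this property. For $1<\alpha\le2$, which includes the Gaussian kernel, an almost perfectly ranked classifier can converge to a constant. For $\alpha<1$, the ranking can be reversed.

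## 1 Introduction

A classifier that fails an audit has to be repaired. Vashistha and Farahi (2025) call a classifier $\mathcal I$-trustworthy when it is calibrated conditionally on the features $X$ that matter for an inference task. They measure violations by the kernel local calibration error (KLCE). Its witness function, the local calibration bias (LCB), shows where the classifier errs, and they propose adding the estimated bias to each prediction.

The corrected model will usually have some bias left, so it is natural to correct it again. The kernel is evaluated at the current scores, and each round therefore changes which observations are neighbors. Trustworthy models are fixed points of this procedure. There are many of them, from the group means to the model that memorizes every label. We ask which one the procedure selects.

**Contributions.** This work (1) shows that the normalized Laplace correction never increases the Brier score when $X$ is categorical, (2) identifies the limit of repeated correction, (3) proves a distribution-free rate, and (4) shows that the Laplace kernel is the only power-exponential kernel for which this description of the limit holds.

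**Limitations of a Zero KLCE.** Consider 200 observations with scores near $1/2$. The lower hundred are negative and the upper hundred positive, except that the two extreme labels are flipped. Repeated correction with the Laplace kernel converges to the scores $0.01$ and $0.99$, with Brier score $0.0099$. For suitable initial scores, the Gaussian (RBF) kernel converges to the constant $1/2$, with Brier score $0.25$. Both limits have zero KLCE, so the audit cannot tell them apart.

**Literature Review.** Kernel calibration errors were developed by Kumar et al. (2018) and Widmann et al. (2019). Luo et al. (2022) give a one-pass local recalibration method. Repeated correction of residuals underlies multicalibration (Hébert-Johnson et al., 2018). For boosting with score-dependent weak learners, Haimovich et al. (2026) prove that the updates and the multicalibration error vanish, and Ye and Li (2026) study the limit in terms of the audit directions generated along the path. Isotonic regression is a standard recalibration method (Barlow et al., 1972; Zadrozny and Elkan, 2002). To our knowledge, it has not previously been identified as the limit of a kernel correction.

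## 2 Problem Setup

**Notation.** The audit sample is $(x_i,y_i,s_i)_{i\le n}$, where $y_i\in\{0,1\}$ is the label and $s_i=\widehat f(z_i)\in[0,1]$ is the classifier's score. The observed values of $x_i$ are called *groups*. The kernel on scores is
$$k(u)=\exp(-|u/h|^\alpha),\qquad h>0,\quad 0<\alpha\le2 .$$
It is Laplace for $\alpha=1$ and Gaussian for $\alpha=2$. The kernel $l$ on groups is nonnegative and strictly positive definite, with $l(x,x)=1$. We call $l$ *categorical* if $l(x,x')=\lambda\in[0,1)$ for all $x\ne x'$. This covers every two-group kernel, and the RBF kernel on one-hot encodings.

Let $\langle u,w\rangle=\frac1n\sum_i u_iw_i$. For a score vector $f\in\mathbb R^n$, write $r=y-f$ for the residuals and $B(f)=\|r\|^2$ for the Brier score. With $K_{ij}=l(x_i,x_j)k(f_i-f_j)$, the KLCE of the empirical distribution is $\kappa$, where
$$\kappa^2=\frac1{n^2}\sum_{i,j}r_iK_{ij}r_j .$$
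A *cell* is a nonempty set $\{i:x_i=x,\ f_i=c\}$. The product kernel is strictly positive definite, so $\kappa=0$ exactly when the residuals sum to zero on every cell. We then call $f$ *locally calibrated*.

### 2.1 Repeated Correction

Define
$$U(x,a)=\frac1n\sum_i r_i\,l(x,x_i)k(a-f_i),\qquad D(x,a)=\frac1n\sum_i l(x,x_i)k(a-f_i).$$
Vashistha and Farahi (2025, Section 3.3) give two forms of the LCB: the witness $U$, whose RKHS norm is $\kappa$, and the normalized estimator $U/D$. We treat both.

**Definition 2.1 (Repeated Correction).** Start from $f_0=s$ and set
$$f_{t+1,i}=f_{t,i}+\gamma_t\,v_t(x_i,f_{t,i}),$$
where $v_t$ is computed from $f_t$. The *witness rule* takes $v=U$, and the *normalized rule* takes $v=U/D$. Throughout, $\gamma_t\in[\gamma_{\min},1]$ for some $\gamma_{\min}>0$. Scores are not clipped.

**Definition 2.2 (Admissible Steps).** The steps are *admissible* if $\gamma_tM_t\le h/2$, where $M_t=1$ for the witness rule and $M_t=\max_i|r_{t,i}|$ for the normalized rule.

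### 2.2 Group-wise Isotonic Regression

**Definition 2.3.** A vector $f$ is *monotone* if $f_i\le f_j$ whenever $x_i=x_j$ and $s_i\le s_j$. The *group-wise isotonic regression* $f^{\rm iso}$ is the monotone vector with the smallest Brier score.

The vector $f^{\rm iso}$ is locally calibrated, and it does not depend on $h$ or $l$.

## 3 The Limit of Repeated Correction and its Properties

All proofs are in the Supplementary Material.

### 3.1 A Single Correction

The witness rule is a gradient step. The normalized rule uses a non-symmetric smoother that changes in every round, so a bound on its eigenvalues would not control the iteration. For the Laplace kernel we can bound its norm.

**Theorem 3.1 (Descent).** *Let $\alpha=1$ and let $l$ be categorical. For every $f$, every $h$ and every $\gamma\in(0,1]$, the normalized correction $v_i=v(x_i,f_i)$ satisfies*
$$B(f+\gamma v)\le B(f)-\tfrac{\gamma}{7}\|v\|^2 .$$

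Taking $\gamma=1$ shows that the one-step correction of Vashistha and Farahi, with these kernels, never increases the Brier score on the sample. Iterating gives $M_t\le\sqrt n$, so the constant step $\min\{1,h/(2\sqrt n)\}$ is always admissible.

**Lemma 3.2 (Trustworthiness).** *Use the witness rule with any $\alpha$ and $l$, or the normalized rule with $\alpha=1$ and categorical $l$. Then $f_t$ converges to a locally calibrated vector $f_\infty$.*

### 3.2 Identification of the Limit

Say that a group *pools at $c$* if two of its observations with different initial scores both converge to $c$.

**Theorem 3.3 (Isotonic Limit).** *Let $\alpha=1$ and let the steps be admissible. Use the witness rule with any $l$, or the normalized rule with categorical $l$. Then $f_\infty=f^{\rm iso}$ in each of the following cases:*

1. *there are at most two groups;*
2. *$l(x,x')=0$ for all $x\neq x'$;*
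3. *there is no value at which three or more groups pool.*

In the first case, the groups exchange information in every round, yet the limit is the one obtained by recalibrating them separately. The bandwidth and the group kernel affect the path but not its endpoint. The third condition can be checked from the limit.

The reason is the corner of the Laplace kernel. The slope of $U$ between two adjacent scores is essentially the total residual above them. Each gap is therefore updated multiplicatively, in the direction prescribed by the optimality conditions of isotonic regression.

### 3.3 A Distribution-Free Rate

Now let $(S,Y)$ have any law on $[0,1]\times\{0,1\}$, with a single group, and replace sample averages by expectations. Let $f^*$ be the $L^2$ projection of $Y$ onto the nondecreasing functions of $S$. Write $\mathcal E(f)=B(f)-B(f^*)$.

**Theorem 3.4 (Convergence Bound).** *Use the witness rule with $\alpha=1$ and a constant step $\gamma\le\min\{1,h/24\}$. For all $T,L\ge1$ and every nondecreasing $L$-Lipschitz function $g:[0,1]\to[0,1]$,*
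$$\|f_T-f^*\|^2\le\mathcal E(f_T)\le 3\,\mathcal E(g(S))+C_h\frac{\log\big(L(2+\gamma T)\big)}{\gamma T},$$
*where $C_h$ depends only on $h$.*

**Corollary 3.5.** *For every law, $f_T\to f^*$ in $L^2$. Moreover,*
$$\mathcal E(f_T)\le C_h\frac{\log\big(M(2+\gamma T)\big)}{\gamma T}$$
*if $S$ has a density bounded by $M$, or if the law is that of a sample whose distinct scores are at least $1/M$ apart, with $M\ge 1$.*

The bound does not otherwise depend on the sample size. A logarithmic dependence on the spacing is unavoidable, because a gap grows by a factor of at most $1+\gamma/h$ per round. For several groups with $l(x,x')=\mathbf 1\{x=x'\}$, the theorem applies within group $x$ with step $\gamma\,\mathbb P(X=x)$.

## 4 Counterexamples

The examples in this section are solved exactly.

**Theorem 4.1 (Other Kernels).** *Fix $h$, consider a single group, and use either rule.*

**(a)** *Let $1<\alpha\le2$ and $\varepsilon>0$. There is a sample with $B(f^{\rm iso})\le\varepsilon$ on which, for all step sequences, $f_t$ converges to the constant $1/2$.*

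**(b)** *Let $\alpha=2$, and take any sample with $\mathrm{Cov}(y,s)<0$. For all small $\delta>0$, the iteration started from $\frac12+\delta(s-\frac12)$ converges to the constant $\bar y$.*

**(c)** *Let $\alpha<1$ and fix a constant step. There is a two-point sample with $f^{\rm iso}=(\frac12,\frac12)$ on which $f_t\to(1,0)$.*

The loss in (a) approaches $1/4$, the largest Brier score a calibrated model can have. Part (b) shows that the Gaussian failure needs no symmetry in the data.

**Corollary 4.2 (Characterization).** *Fix $h$ and consider the witness rule. There is a constant step for which $f_t\to f^{\rm iso}$ on every sample with at most two groups if and only if $\alpha=1$.*

This follows from Theorems 3.3 and 4.1. The restriction on the groups is also needed.

**Proposition 4.3 (Three Groups).** *Let $\alpha=1$, and let $l(x,x')=(2/3)^{(x-x')^2}$ on $\{-1,0,1\}$. For every $h$ there is a sample on which the witness rule, with any admissible steps, has $f_\infty\neq f^{\rm iso}$.*

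## 5 Discussion

**Distinction with related work.** Błasiok et al. (2023) show that the Laplace kernel gives a consistent measure of distance from calibration, while the Gaussian kernel does not. Their result concerns the measure at a given model; ours concerns the model that the witness produces.

Boosting a *fixed* positive definite smoother interpolates the data in the limit (Bühlmann and Yu, 2003; Di Marzio and Taylor, 2008). Here the smoother moves with the scores, and the limit is regularized without early stopping. Score-dependent weights that preserve order also occur in neighborhood filters (Galiano and Velasco, 2015), which have no labels to fit.

The witness rule is a kernel gradient descent like the one in Liu (2017). The logarithmic potential in the proof of Theorem 3.4 is adapted from exponentiated gradient methods (Kivinen and Warmuth, 1997). Its use here was suggested by the link between Sobolev metrics on diffeomorphisms and the Fisher–Rao metric (Khesin et al., 2013).

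**Limitations.** The rate is proved only for the witness rule with uncoupled groups. Theorem 3.3 concerns the audit sample, and it is informative only when values of $X$ repeat. We have not determined when three-way pooling is harmful under the normalized rule. Theorem 4.1 is a worst-case result and does not say how often Gaussian correction loses accuracy in practice.

## 6 Conclusion

Repeating the local bias correction yields a trustworthy model, and the kernel decides which one. With the Laplace kernel and at most two groups, it is the most accurate model consistent with the original within-group ranking. With the Gaussian kernel, the correction can remove all bias by discarding all of the classifier's information. A kernel suitable for testing trustworthiness is therefore not necessarily suitable for restoring it.

## A Supplementary Material

We use the standard fact that the RKHS of the Laplace kernel is the Sobolev space $H^1(\mathbb R)$, with inner product
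$$(u,w)_H=\frac1{2h}\int(uw+h^2u'w').$$

### A.1 Proof of Theorem 3.1

Since $v_i$ depends only on $(x_i,f_i)$, strict positive definiteness gives $c\in\mathbb R^n$ with $v=Kc$. Using $U=Dv$,
$$\langle r,v\rangle=\sum_jc_j\,U(x_j,f_j)=\frac1n\sum_m Q_m,\qquad Q_m:=\sum_jK_{mj}c_jv_j .$$
We show that $2Q_m\ge\frac87v_m^2$ for each $m$. The theorem follows, because then
$$B(f+\gamma v)=B(f)-2\gamma\langle r,v\rangle+\gamma^2\|v\|^2\le B(f)-\gamma(\tfrac87-\gamma)\|v\|^2 .$$

Fix $m$. Shift and rescale the score axis so that $f_m=0$ and $h=1$. Put $\psi(a)=e^{-|a|}$ and $\sigma(a)=-\operatorname{sgn}a$, so that $\psi'=\sigma\psi$. For $u,w\in H^1$,
$$\beta(u,w):=(u,\psi w)_H=\tfrac12\int\psi\,(uw+u'w'+\sigma u'w),$$
$$u(0)w(0)=(\psi,uw)_H=\tfrac12\int\psi\,(uw+\sigma u'w+\sigma uw').$$
Subtracting gives
$$2\beta(u,u)-u(0)^2=\int\psi\,(\tfrac12u^2+u'^2)\ge0,\tag{1}$$
$$2\beta(u,w)-2u(0)w(0)=\int\psi\,(u'w'-\sigma uw').\tag{2}$$

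Let $u_x=\sum_{j:x_j=x}c_jk(\cdot-f_j)$, $p=\lambda\sum_xu_x$ and $q=(1-\lambda)u_{x_m}$. Then $v_j=p(f_j)+(1-\lambda)u_{x_j}(f_j)$, and in particular $v_m=p(0)+q(0)$. By the reproducing property,
$$Q_m=\sum_xl(x_m,x)\,\beta\big(u_x,\,p+(1-\lambda)u_x\big)=\beta(p,p)+\beta(q,p)+\beta(q,q)+\lambda(1-\lambda)\sum_x\beta(u_x,u_x).$$
The last sum is nonnegative by (1). Applying (1) and (2) to the other terms gives
$$2Q_m-v_m^2\ \ge\ \tfrac12\int\psi\,\big[p^2+q'^2+(p'+q')^2+(q-\sigma p')^2\big]=:J .$$

Finally, put $w=p+q$. Then
$$v_m^2=\tfrac12\int\psi\,(w^2+2\sigma ww')\le\tfrac12\int\psi\,(w+\sigma w')^2 .$$
Since $w+\sigma w'=p-\sigma q'+2\sigma(p'+q')+(q-\sigma p')$, Cauchy–Schwarz gives $v_m^2\le7J$. Hence $2Q_m\ge\frac87v_m^2$. ∎

### A.2 Proof of Lemma 3.2

For the witness rule, $\langle r,v\rangle=\kappa^2$ and $|U|\le\kappa$. Hence
$$B(f_{t+1})\le B(f_t)-\gamma_t\kappa_t^2\le B(f_t)-\gamma_t\|v_t\|^2 .\tag{3}$$
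By (3) or Theorem 3.1, under either rule $B(f_t)\le1$ and $\|v_t\|\to0$. So $(f_t)$ is bounded and $f_{t+1}-f_t\to0$.

At any limit point, $U(x_i,f_i)=0$ for all $i$. There $\kappa=0$, and each score equals the mean label of its cell. Only finitely many vectors have this property. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

### A.3 Proof of Theorem 3.3

**Step 1: order is preserved.** For the witness rule, $|\partial_aU|\le\|r\|/h\le1/h$. For the normalized rule, $h\,\partial_av$ is the covariance of $r_i$ and $\operatorname{sgn}(f_i-a)$ under the normalized kernel weights, so $|\partial_av|\le M_t/h$. Admissibility therefore puts the slope of $a\mapsto a+\gamma_tv_t(x,a)$ in $[\frac12,\frac32]$. Within a group, ties and strict inequalities persist, and $f_\infty$ is monotone.

**Step 2: optimality conditions.** A *gap* $j$ is a pair of consecutive distinct initial scores in one group. Let $I_j(t)$ be the open interval between their current values, and let $\Delta_j(t)>0$ be its length. Define
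$$R_j=\frac1n\sum r_{\infty,i},$$
where the sum is over the observations of that group above the gap.

The limiting residuals sum to zero on each cell of $f_\infty$. So $R_j=0$ unless the gap *closes*, meaning $\Delta_j(t)\to0$. For monotone $f$, summation by parts gives
$$\langle r_\infty,f\rangle=\sum_jR_j\cdot(\text{increment of }f\text{ across }j).$$
In particular, $\langle r_\infty,f_\infty\rangle=0$. If all $R_j\le0$, then $\langle r_\infty,f-f_\infty\rangle\le0$ for every monotone $f$, which characterizes $f^{\rm iso}$. It remains to show that $R_j\le0$ for the closing gaps.

**Step 3: growth rate of a closing gap.** Fix a value $c$. All gaps below are gaps that close at $c$. Let $j$ be such a gap in group $x$. For almost every $a\in I_j(t)$,
$$h\,\partial_aU_t(x,a)=\frac1n\sum_il(x,x_i)\,r_{t,i}\operatorname{sgn}(f_{t,i}-a)\,k(a-f_{t,i}).$$
We split this sum over the cells of $f_\infty$. The error terms are uniform in $a\in I_j(t)$.

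- On a cell with value different from $c$, the sign is eventually constant and $k$ is constant up to $o(1)$. The cell contributes $o(1)$.
- On the cell of group $x'$ with value $c$, we have $k=1+o(1)$. The cell contributes $2l(x,x')R_{j'}+o(1)$ if $a$ lies in a gap $j'$ of that cell, and $o(1)$ otherwise.

For the normalized rule, $\partial_av=\partial_aU/D-v\,\partial_aD/D$. The second term is $o(1)$, since $|\partial_aD|\le D/h$, $|U_t|\le\kappa_t\to0$, and $D_t(x,\cdot)$ is bounded below near $c$.

Put $D_x=D_\infty(x,c)$ for the normalized rule and $D_x=1$ for the witness rule. Set $\tau_j=2R_j/(hD_x)$. Averaging the derivative over $I_j(t)$ gives $\Delta_j(t+1)=\Delta_j(t)(1+\gamma_t\rho_j(t))$, where
$$\rho_j=\tau_j+\sum_{x'\ne x}\theta_{xx'}\sum_{j'\text{ in }x'}\omega_{jj'}\tau_{j'}+o(1),\tag{4}$$
$$\theta_{xx'}=\frac{l(x,x')D_{x'}}{D_x},\qquad \omega_{jj'}=\frac{|I_j\cap I_{j'}|}{\Delta_j}.$$
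For each $x'$, the weights $\omega_{jj'}$ sum to at most one. Also, $\omega_{jj'}\le\Delta_{j'}/\Delta_j$.

We have $0\le\theta_{xx'}<1$. For the witness rule this is $l(x,x')<1$. For the normalized rule it follows from
$$\lambda D_{x'}\le\frac\lambda n\sum_ik(c-f_{\infty,i})<D_x .$$

**Step 4: a gap with positive rate cannot close.** Suppose that $\mu=\max_j\tau_j>0$, attained at a gap $j$ of group $x$. In case 2, or if no other group pools at $c$, (4) gives $\rho_j\to\mu$. Then $\Delta_j$ eventually increases, a contradiction.

Otherwise, in cases 1 and 3, exactly one other group $x'$ pools at $c$. We claim that $\Delta_{j'}/\Delta_j\to0$ for every gap $j'$ of $x'$ with $\tau_{j'}<0$. Treat these gaps in increasing order of $\tau_{j'}$. By induction, gaps with smaller $\tau$ have vanishing weight in $\rho_j$. So (4) gives
$$\rho_j\ge\mu+\theta_{xx'}\tau_{j'}+o(1),\qquad \rho_{j'}\le\tau_{j'}+\theta_{x'x}\mu+o(1).$$
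Hence
$$\rho_j-\rho_{j'}\ge(1-\theta_{x'x})\mu+(1-\theta_{xx'})|\tau_{j'}|+o(1),$$
which is eventually at least some $\eta>0$. Both growth factors lie in $[\frac12,\frac32]$. The ratio $\Delta_{j'}/\Delta_j$ is therefore eventually multiplied by at most $1-\frac23\gamma_{\min}\eta$ in each round. This proves the claim.

All negative terms of (4) for $j$ now vanish in the limit, so $\rho_j\ge\mu+o(1)$. This again contradicts $\Delta_j\to0$. ∎

### A.4 Proof of Theorem 3.4

Constants $C$ depend only on $h$. Write $f_t=\varphi_t(S)$, where $\varphi_0$ is the identity and $\varphi_{t+1}=\varphi_t+\gamma U_t\circ\varphi_t$. Inequality (3) holds for any law. Thus $|U_t|\le\kappa_t\le1$ and $|U_t'|\le1/h$, and $\varphi_t$ is increasing and bi-Lipschitz.

The projection $f^*$ takes values in $[0,1]$. Its residual $r^*=Y-f^*$ satisfies $\mathbb E r^*=\mathbb E[r^*f^*]=0$, and $\mathbb E[r^*f]\le0$ for nondecreasing functions $f$ of $S$. For such $f$,
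$$\mathcal E(f)=\|f-f^*\|^2-2\,\mathbb E[r^*f],\tag{5}$$
and both terms are nonnegative. This gives the first inequality of the theorem. Put $E_t=\mathcal E(f_t)$ and $e=\mathcal E(g(S))$.

**Step 1: test functions.** Let $A_t=\mathbb E\big[|r_t|\operatorname{dist}(f_t,[0,1])\big]$ and $\epsilon_t=\kappa_t+A_t$. If $|\chi(0)|\le1$ and $\chi$ is $(1+1/h)$-Lipschitz, then
$$|\mathbb E[r_t\chi(f_t)]|\le C\epsilon_t .\tag{6}$$
To see this, let $\chi_0$ agree with $\chi$ on $[0,1]$ and decay linearly to zero over a unit length on each side. Then $\|\chi_0\|_H\le C$, so $|\mathbb E[r_t\chi_0(f_t)]|\le C\kappa_t$. Also, $|\chi-\chi_0|\le C\operatorname{dist}(\cdot,[0,1])$.

**Step 2: excursions from $[0,1]$.** Let $W_t=e^{(\varphi_t(1)-1)/h}$ and $A_t^+=\mathbb E[|r_t|(f_t-1)_+]$. We have $f_t\le\varphi_t(1)$, and $r_t<0$ wherever $f_t>1$. Therefore
$$W_tU_t(\varphi_t(1))=\mathbb E\big[r_te^{(f_t-1)/h}\big]=U_t(1)+\mathbb E\Big[2r_t\sinh\tfrac{f_t-1}h;\ f_t>1\Big]\le\kappa_t-\tfrac2hA_t^+ .$$
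Next, $W_{t+1}=W_te^u$ with $u=\gamma U_t(\varphi_t(1))/h$ and $|u|\le\frac1{24}$. Since $e^u-1=\vartheta u$ for some $\vartheta\in[\frac12,2]$,
$$W_{t+1}-W_t\le\tfrac\gamma h\big(2\kappa_t-A_t^+/h\big).$$
Sum over $t$, using $W_0=1$ and $W_T>0$. The lower endpoint is symmetric, so
$$\sum_{t<T}\gamma\epsilon_t\le C\Big(1+\sum_{t<T}\gamma\kappa_t\Big).\tag{7}$$

**Step 3: one round.** Let $s\in[0,1]$ not be an atom of $S$. Define
$$R_t(s)=\mathbb E[r_t\mathbf 1\{S>s\}],\qquad \zeta_t(s)=\tfrac h2U_t'(\varphi_t(s)).$$
If $G$ is the standard Laplace distribution function, then $\mathbf 1\{u>0\}=G(u)+\frac12\operatorname{sgn}(u)e^{-|u|}$ for $u\ne0$. Taking $u=(f_t-\varphi_t(s))/h$ and using (6) gives
$$|R_t(s)-\zeta_t(s)|\le\min\{1,C\epsilon_t\}.\tag{8}$$
By convexity of $B$, (6) and (8),
$$E_t-e\le2\,\mathbb E[r_t(g(S)-f_t)]=2\int_0^1R_tg'+2\,\mathbb E[r_t(g(0)-f_t)]\le2\int_0^1\zeta_tg'+C\epsilon_t .$$

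Put $z_t=2\gamma\zeta_t/h$, so that $\varphi_{t+1}'=\varphi_t'(1+z_t)$ and $|z_t|\le\frac1{24}$. From $z\le\log(1+z)+z^2$ and $4\gamma/h\le\frac16$,
$$2\zeta_t\le\tfrac h\gamma\log(1+z_t)+\tfrac16\zeta_t^2 .$$

Let $R^*(s)=\mathbb E[r^*\mathbf 1\{S>s\}]\in[-1,0]$. By (5), $|R_t-R^*|^2\le E_t$ and $\int|R^*|g'=-\mathbb E[r^*g(S)]\le e/2$. Together with (8) and $\int g'\le1$, this gives
$$\int_0^1\zeta_t^2g'\le3\big(e/2+E_t+C\epsilon_t\big).$$
Combining the last three displays and rearranging,
$$F_t:=E_t-3e\le\frac{2h}\gamma\int_0^1g'\log(1+z_t)+C\epsilon_t .\tag{9}$$

**Step 4: summation.** The logarithms in (9) sum to $\log\varphi_T'$. Since $\log\varphi_T'\le\log L+\varphi_T'/L$ and $0\le g'\le L$,
$$\int_0^1g'\log\varphi_T'\le\log L+\varphi_T(1)-\varphi_T(0)\le\log L+1+2\sum_{t<T}\gamma\kappa_t .$$
With (7), we obtain
$$\sum_{t<T}\gamma F_t\le C\Big(1+\log L+\sum_{t<T}\gamma\kappa_t\Big).\tag{10}$$

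If $F_T\le1/(\gamma T)$, the theorem holds. Otherwise $1\ge F_0\ge\dots\ge F_T>1/(\gamma T)$, and (3) gives
$$\sum_{t<T}\frac{\gamma\kappa_t^2}{F_t}\le\sum_{t<T}\frac{F_t-F_{t+1}}{F_t}\le\log\frac{F_0}{F_T}\le\log(\gamma T).$$
Substituting $C\kappa_t\le\frac12F_t+C^2\kappa_t^2/(2F_t)$ into (10) yields
$$\tfrac12\gamma TF_T\le\tfrac12\sum_{t<T}\gamma F_t\le C\log\big(L(2+\gamma T)\big).\qquad∎$$

**Proof of Corollary 3.5.** Write $f^*=g^*(S)$ with $g^*:[0,1]\to[0,1]$ nondecreasing. For any $g$ as in the theorem, $\mathcal E(g(S))\le2\,\mathbb E|g(S)-g^*(S)|$.

Interpolate $g^*$ linearly on finite sets that increase to a dense set containing $0$, $1$ and all discontinuities of $g^*$. The interpolants converge pointwise to $g^*$, which proves convergence for every law.

For a sample, interpolate $f^{\rm iso}$. This gives $e=0$ and $L=M$.

For a bounded density, extend $g^*$ by $g^*(1)$ and take $g(s)=\delta^{-1}\int_0^\delta g^*(s+u)\,du$. Then $L=1/\delta$ and $e\le2M\delta$. Choose $\delta=1/(M(2+\gamma T))$. ∎

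### A.5 Proofs for Section 4

Several examples are invariant under $(y,s)\mapsto(1-y,1-s)$, a symmetry that the iteration preserves. Their scores are $\frac12\pm a$ and $\frac12\pm b$. Write $v_a$ and $v_b$ for the corrections at $\frac12+a$ and $\frac12+b$.

**Lemma A.1.** *Suppose there are $\theta,b_0,c>0$ such that, whenever $0<a\le\theta b$ and $b\le b_0$,*
$$-1/\gamma_t<v_a/a\le v_b/b\le-c\,b^{\alpha-1}.$$
*Then, from any start in this region, all scores converge to $1/2$.*

*Proof.* Both $a$ and $b$ remain positive, and neither $a/b$ nor $b$ increases. So the region is invariant, and $b_{t+1}\le b_t-c\gamma_{\min}b_t^\alpha$ forces $b_t\to0$. ∎

**Proof of Theorem 4.1(b).** Constants may depend on $h$ and the sample. Let $d_t$ be the range of the scores and $\bar r_t$ the mean residual. Put $m_t=2\,\mathrm{Cov}(r_t,f_t)/h^2$.

Suppose that $d_t$ is small and $|\bar r_t|\le1$. On the convex hull of the scores, $k(a-f_i)=1+O(d_t^2)$ and $\partial_ak(a-f_i)=2(f_i-a)/h^2+O(d_t^3)$. So under either rule,
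$$v_t=\bar r_t+O(d_t^2),\qquad v_t'=m_t+O(d_t|\bar r_t|+d_t^3),\qquad m_t=O(d_t).$$
Consequently, every gap is multiplied by
$$(1+\gamma_tm_t)\exp\big(O(\gamma_t(d_t|\bar r_t|+d_t^3))\big),\tag{11}$$
and
$$|\bar r_{t+1}|\le(1-\gamma_t)|\bar r_t|+C\gamma_td_t^2 .\tag{12}$$

Set $p_0=\delta$ and $p_{t+1}=p_t(1+\gamma_tm_t)$. The covariance $\mathrm{Cov}(y,f)$ is linear in the gaps of $f$. Hence there are $\eta,c>0$ such that $m_t\le2\,\mathrm{Cov}(y,f_t)/h^2\le-cp_t$ whenever the following holds:

$(*)$ each gap of $f_t$ is within a factor $e^{\pm\eta}$ of $p_t$ times the corresponding gap of $s$.

Assume that $(*)$, $0<p_t\le\delta$ and $|\bar r_t|\le1$ hold for all $t\le T$. They do for $T=0$. Then $d_t\le Cp_t$, and for small $\delta$ we have $0<p_{t+1}\le p_t-c\gamma_tp_t^2$. Summing gives $\sum_{t\le T}\gamma_tp_t^2\le C\delta$. Summing (12) then gives
$$|\bar r_{T+1}|+\sum_{t\le T}\gamma_t|\bar r_t|\le\tfrac12+C\delta .$$
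The exponents in (11) therefore add up to at most $C\delta$ in absolute value. For small $\delta$, independent of $T$, the assumptions hold at time $T+1$, and hence at all times.

Both sums above are thus finite over all $t$. Since $\gamma_t\ge\gamma_{\min}$, we conclude that $d_t\to0$ and $\bar r_t\to0$. ∎

**Proof of Theorem 4.1(a).** Place $N$ zeros at $\frac12-a$ and $N$ ones at $\frac12+a$. Add a single one at $\frac12-b$ and a single zero at $\frac12+b$, where $0<a<b$. Then $n=2N+2$ and $B(f^{\rm iso})\le2/n$, which is at most $\varepsilon$ for large $N$.

For $\alpha=2$, choose $Na<b$. The covariance is then negative, and part (b) applies.

For $1<\alpha<2$, we have
$$nU(\tfrac12+u)=N(\tfrac12-a)\,[k(u-a)-k(u+a)]-(\tfrac12+b)\,[k(u-b)-k(u+b)].$$
Let $b\to0$ and $a/b\to0$. Then $D\to1$, and
$$1-k(2a)=O(a^\alpha),\qquad k(b-a)-k(b+a)\sim\frac{2\alpha ab^{\alpha-1}}{h^\alpha},\qquad 1-k(2b)\sim\frac{(2b)^\alpha}{h^\alpha}.$$
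Under either rule, therefore,
$$\frac{v_a}a\sim-\frac{\alpha\,b^{\alpha-1}}{nh^\alpha},\qquad \frac{v_b}b\sim-\frac{2^{\alpha-1}b^{\alpha-1}}{nh^\alpha}.$$
By strict convexity, $2^{\alpha-1}<\alpha$ on $(1,2)$. So Lemma A.1 applies for small $\theta$ and $b_0$. ∎

**Proof of Theorem 4.1(c).** Take labels $(1,0)$ and scores $(\frac12-b,\frac12+b)$ with $b_0>0$. The iteration is
$$\tfrac12+b_{t+1}=(\tfrac12+b_t)\big(1-\gamma w(b_t)\big).$$
Here $w(b)=\frac{1-k(2b)}{2}$ for the witness rule and $w(b)=\frac{1-k(2b)}{1+k(2b)}$ for the normalized rule. In both cases $w$ is increasing in $|b|$, is less than one, and has order $|b|^\alpha$ near zero.

Since $\alpha<1$, a small $b_0$ gives $b_1<0$. From then on $|b_t|$ increases, and $\frac12+b_t$ decreases geometrically to zero. ∎

**Proof of Proposition 4.3.** Give each of the groups $\pm1$ eight ones at $\frac12-b$ and eight zeros at $\frac12+b$. Give group $0$ a single zero at $\frac12-a$ and a single one at $\frac12+a$. The groups $\pm1$ evolve identically.

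For small $u,w>0$, we have $k(u-w)-k(u+w)\sim2\min(u,w)/h$. So, uniformly over $0<a\le b$ as $b\to0$,
$$nh\,\frac{v_a}a=1-8\cdot\frac43+o(1)=-\frac{783}{81}+o(1),$$
$$nh\,\frac{v_b}b=\frac{2a}{3b}-8\Big(1+\frac{16}{81}\Big)+o(1)=\frac{2a}{3b}-\frac{776}{81}+o(1).$$
Admissible steps preserve order, so $\gamma_tv_a/a>-1$. Lemma A.1 applies with $\theta=1$, and all scores converge to $1/2$. Isotonic regression instead assigns $0$ and $1$ to the two observations of group $0$. ∎
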